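# The Probability of Slow Consensus in Networked Systems with Damped and Undamped Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how likely it is that a mass-spring-damper network with undamped nodes reaches consensus slowly. The connected graph and the damping matrices are fixed, and at least one node is damped. The inertia and spring matrices are random, with a bounded joint density that is compactly supported in the positive definite matrices. Unless consensus holds for all parameter values, the decay rate is at most $\varepsilon$ with probability $O(\varepsilon^{c/2}\log^{k-1}(1/\varepsilon))$. This order is exact if the density is bounded below on a sufficiently large set. The integers $c$ and $k$ are given by explicit graph-coloring rules, in every node dimension and with partially undamped nodes allowed. For such densities, the mean settling time is finite if and only if $c\ge3$.

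## I. Introduction

A network of masses and springs can reach consensus in its velocities even if only a few nodes dissipate energy. Koerts, Bürger, van der Schaft and De Persis [1] showed that consensus fails precisely when some vibration mode is not felt by any damper. Whether such a mode exists depends on both the graph and the parameter values.

Later work has addressed the case of unknown parameters. In [2], the same authors characterized consensus for all scalar parameter values by the absence of a *richly balanced coloring*, and showed that finding such a coloring is an NP-complete problem. Tuna [3] gave conditions under which a related oscillator network synchronizes for some, or for all, coupling strengths.

These criteria do not measure the risk of using a network that oscillates for exceptional parameter values. Such values will hardly be met exactly, but convergence is arbitrarily slow near them. We therefore draw the masses and springs at random and ask how often the decay rate $\alpha$ is small. For a bounded, compactly supported density that is bounded below on a sufficiently large set, we prove that either $\alpha$ is bounded away from zero or

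$$\Pr(\alpha\le\varepsilon)\asymp\varepsilon^{c/2}\big(\log(1/\varepsilon)\big)^{k-1}.$$

Here $c$ is the least number of scalar channels through which a group of nodes that is able to oscillate can lose energy. The integer $k$ is the greatest length of a nested sequence of such optimal groups that satisfies a matching condition. We also show that $c$ is the codimension of the set of oscillating parameter values. One consequence is that a scalar network with one or two dampers either reaches consensus for all parameter values or has infinite mean settling time.

The closest quantitative results concern resonance widths in scattering theory. In random matrix models with $c$ weakly coupled channels, the Porter–Thomas law gives the power $\varepsilon^{c/2}$; see [4]. Gnutzmann, Schanz and Smilansky [5] found that the corresponding power for waves on metric graphs depends on the topology. For that model, Colin de Verdière and Truc [6] proved a lower bound whose exponent is half a codimension, and conjectured matching asymptotics. Our model is different, and we prove both bounds. Powers with logarithmic corrections are the usual form of volume asymptotics for analytic functions [7]; the task here is to read both exponents from the graph. The upper bound follows the familiar strategy of summing small-ball probabilities over candidate null vectors, as in [8].

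Section II introduces the model. Section III defines $c$ and $k$ and relates the decay rate to approximate modes. Section IV proves the two bounds, followed by the main result, Theorem IV.4, and its consequences.

## II. Preliminaries

Let $\mathcal G=(V,E)$ be a connected simple graph with $n$ nodes and incidence matrix $B$, and let $\mathbb B=B\otimes I_r$. Node $i$ has an inertia matrix $M_i\succ0$ and a damping matrix $R_i\succeq0$. Edge $il$ has a spring matrix $W_{il}\succ0$. All of these are real symmetric $r\times r$ matrices. We write $M,R,W$ for the corresponding block diagonal matrices and $L=\mathbb BW\mathbb B^T$.

**Definition.** Node $i$ is *damped* if $R_i\succ0$, *undamped* if $R_i=0$, and *partially undamped* otherwise.

**Assumption 1.** The graph and $R$ are fixed, and at least one node is damped.

Put $K=\ker R$ and $d_i=\dim\ker R_i$. The parameter $\theta=(M,W)$ lies in the vector space $\mathcal X$ of tuples of symmetric matrices. The open cone of positive definite tuples is denoted by $\mathcal X_+$.

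### A. Closed-loop system

After the equilibrium is shifted to the origin, which removes constant external forces, the model of [1] is

$$\begin{pmatrix}\dot p\\ \dot q\end{pmatrix}=\underbrace{\begin{pmatrix}-RM^{-1}&-\mathbb BW\\ \mathbb B^TM^{-1}&0\end{pmatrix}}_{A}\begin{pmatrix}p\\ q\end{pmatrix},\qquad y=M^{-1}p .$$

We always regard $A$ as an operator on $\Omega=\mathbb R^{rn}\times\operatorname{im}\mathbb B^T$. The *decay rate* is

$$\alpha(\theta)=-\max\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }A\},$$

and we call $1/\alpha$ the *settling time*. We use three facts from [1, Sections III and IV]:

- $A$ is invertible on $\Omega$.
- The energy $U=\frac12p^TM^{-1}p+\frac12q^TWq$ satisfies $\dot U=-y^TRy\le 0$.
- Output consensus holds for all initial conditions if and only if $\alpha>0$.

### B. Second-order dynamics

Let $\lambda$ be a nonreal eigenvalue of $A$ with eigenvector $(My,q)$. Then $q=\mathbb B^Ty/\lambda$, $y\neq0$, and

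$$(\lambda^2M+\lambda R+L)y=0,\qquad y^*Ry=-2(\operatorname{Re}\lambda)\,y^*My. \tag{1}$$

The second identity follows by multiplying the first by $y^*$ and taking imaginary parts. Define $H=H(\theta,\mu)=L-\mu M$, so that

$$(Hx)_i=\sum_{l\sim i}W_{il}(x_i-x_l)-\mu M_ix_i. \tag{2}$$

The main theorem of [1] says that consensus fails if and only if $H(\theta,\mu)x=0$ for some $\mu$ and some nonzero $x\in K$.

**Assumption 2.** The parameter $\theta$ is random, with a bounded density on $\mathcal X$ whose support is a compact subset of $\mathcal X_+$.

Independence is not required. For $r\ge2$, the assumption means that the full matrices are random, so it excludes exactly isotropic masses or springs.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the graph, on $R$, on the density and on the fixed sets under discussion.

**Problem.** *What is the order of $\Pr(\alpha\le\varepsilon)$ as $\varepsilon\to0$? When is the mean settling time finite?*

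## III. System characteristics

### A. Balanced sets

For $F\subseteq V$, let $\partial F$ be the set of nodes outside $F$ with a neighbor in $F$, and let $\bar F=F\cup\partial F$. The *cost* of $F$ is

$$c(F)=r|\partial F|+\sum_{i\in F}\operatorname{rank}R_i=r|\bar F|-\sum_{i\in F}d_i. \tag{3}$$

**Definition.** A *coloring* of $F$ assigns a unit vector $\sigma_i\in\ker R_i$ to each $i\in F$. It is *balanced* if every node of $\partial F$ has two neighbors in $F$ with different colors. A nonempty set is *balanced* if it has a balanced coloring. The number $c$ is the least cost of a balanced set, with $c=\infty$ if there is none. A balanced set of cost $c$ is *critical*.

For $r=1$ the colors are $\pm1$, and these are the richly balanced colorings of [2]. A balanced set contains no damped node. Its boundary is therefore nonempty, and $c\ge r$.

**Lemma III.1.** *(a) If $u^Tf>0$, there is $X\succ0$ with $Xu=f$.*

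*(b) Let $u_1,\dots,u_s$ be nonzero vectors, $s\ge1$. There are $X_i\succ0$ with $\sum_iX_iu_i=0$ if and only if the directions $\sigma_i=u_i/\|u_i\|$ are not all equal.*

*Proof.* For (a), take $X=ff^T/(u^Tf)+I_r-uu^T/\|u\|^2$.

For (b), if all directions equal $\sigma$, then $\sigma^T\sum_iX_iu_i>0$. Otherwise their mean $\bar\sigma$ has norm less than one. The vectors $f_i=\sigma_i-\bar\sigma$ sum to zero and satisfy $u_i^Tf_i>0$, so (a) applies. ∎

The coloring step in the next proof is the classical one for set systems satisfying a strict Hall condition; compare Lovász [9].

**Lemma III.2.** *Every set containing a balanced set has cost at least $c$. In particular, if $c<\infty$, then $c\le c(V)=\operatorname{rank}R$.*

*Proof.* Let $F$ be balanced. Among its supersets, choose $Z$ of least cost and, subject to that, of least size. It suffices to show that $Z$ is balanced. By (3), deleting a node with $d_i=0$ does not increase the cost. Hence every node of $Z$ has at least two available colors.

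Let $X\subseteq\partial Z\setminus\bar F$ be nonempty, and let $\Gamma(X)\subseteq Z\setminus F$ be its set of neighbors in $Z$. Then

$$c(Z)<c(Z\setminus\Gamma(X))\le c(Z)-r|X|+r|\Gamma(X)|,$$

so $|\Gamma(X)|>|X|$. By Hall's theorem, the nodes of $\partial Z\setminus\bar F$ have distinct adjacent partners in $Z\setminus F$.

Keep a balanced coloring of $F$, and color the remaining nonpartners in $Z$ arbitrarily. Let $X$ be the set of nodes whose partners are still uncolored. If $X\ne\emptyset$, the strict inequality shows that some $v\in X$ has a colored neighbor. Give the partner of $v$ a different color, and repeat. At the end, every node of $\partial Z\setminus\bar F$ sees two colors. The other nodes of $\partial Z$ lie in $\partial F$ and already did. ∎

### B. Chains of critical sets

Suppose $c<\infty$. A *chain of length $\ell$* is a sequence $F_1\subsetneq\dots\subsetneq F_\ell$ of critical sets. Put $F_0=\emptyset$, and define

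$$S_j=F_j\setminus F_{j-1},\qquad Y_j=\bar F_j\setminus\bar F_{j-1}\qquad(1\le j\le \ell).$$

The sets $S_1,\dots,S_\ell$ and $S_{\ell+1}=V\setminus F_\ell$ are the *shells*. Note that $Y_j\setminus S_j=\partial F_j\setminus\bar F_{j-1}$.

An *island* is a connected component of some induced graph $\mathcal G[F_j]$ that is contained in $S_j$. It is *primary* if $j=1$ and *secondary* otherwise. Distinct islands are disjoint and nonadjacent. Let $N$ be their number, and let $e_C$ be the basis vector of $\mathbb R^N$ associated with island $C$.

**Definition.** A *link at node $v$* is a vector of one of two types:

- $e_C-e_{C'}$, where $C\ne C'$ are primary and $v\in\partial C\cap\partial C'$;
- $e_C$, where $C$ is secondary and $v\in\partial C$.

The chain is *tied* if one can select $N-1$ linearly independent links, at most $r$ at each node. The number $k$ is the greatest length of a tied chain.

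This is a combinatorial condition. The selected links of the first type must form a spanning tree on the primary islands, and each secondary island must receive one link of the second type.

**Lemma III.3.** *Let $P\in\mathbb R^{rn\times N}$ have blocks $P_{vC}\in\mathbb R^r$ that vanish unless $v\in\partial C$. Suppose that $\sum_{C\text{ primary}}P_{vC}=0$ for every $v$. If the chain is not tied, then $\dim\ker P\ge2$.*

*Proof.* Each of the $r$ rows belonging to $v$ is a linear combination of links at $v$. Suppose that $P$ has $N-1$ independent rows, and expand their exterior product by multilinearity. Some term is nonzero. It consists of $N-1$ independent links, at most $r$ at each node, so the chain is tied. ∎

**Lemma III.4.** *(a) There is a tied chain of length one, so $k\ge1$.*

*(b) In any chain, for $j\ge2$, every $v\in Y_j\setminus S_j$ has a neighbor in $S_j$ that belongs to no island.*

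*Proof.* (a) Take a critical set $F$ of least size, with balanced coloring $\sigma$. By Lemma III.1, choose $W_{vi}\succ0$ with $\sum_{i\in F,\,i\sim v}W_{vi}\sigma_i=0$ for all $v\in\partial F$. For $v\in\partial C$, put $P_{vC}=\sum_{i\in C,\,i\sim v}W_{vi}\sigma_i$.

If the chain $(F)$ is not tied, Lemma III.3 gives a nonzero $\zeta\in\ker P$ with a zero entry. Let $F'$ be the union of the islands with $\zeta_C\ne0$, and give $i\in C$ the color $\operatorname{sign}(\zeta_C)\sigma_i$. We have $\partial F'\subseteq\partial F$, and this coloring is balanced by Lemma III.1(b). Thus $F'$ is a smaller critical set, a contradiction.

(b) Remove from $F_j$ the islands contained in $S_j$. The remaining set $Z$ contains $F_{j-1}$ and satisfies $\partial Z\subseteq\partial F_j$. Lemma III.2 gives $c(Z)\ge c(F_j)$, which forces $\partial Z=\partial F_j$. Hence $v$ has a neighbor in $Z$. This neighbor is not in $F_{j-1}$, because $v\notin\bar F_{j-1}$. ∎

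### C. Decay rate and approximate modes

**Lemma III.5.** *For each compact $\Theta\subset\mathcal X_+$ there is a compact interval $J\subset(0,\infty)$ with the following property. If $\theta\in\Theta$ and $\alpha(\theta)$ is sufficiently small, then $\|H(\theta,\mu)x\|\lesssim\sqrt{\alpha(\theta)}$ for some $\mu\in J$ and some unit vector $x\in K$.*

*Proof.* By invertibility and compactness, the moduli of the eigenvalues of $A$ are bounded above and away from zero on $\Theta$. Take an eigenvalue $-\alpha+\mathrm i\omega$. For small $\alpha$, the number $\mu=\omega^2$ lies in a fixed compact subinterval of $(0,\infty)$.

Normalize $\|y\|=1$ in (1). The second identity shows that $y$ is within $O(\sqrt\alpha)$ of the complexification of $K$. The first then gives $\|Hy\|\lesssim\sqrt\alpha$. Project $y$ onto that subspace, and normalize the larger of the real and imaginary parts. ∎

We need a converse only near a simple mode. For $T,b\ge1$ and an interval $J$, let

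$$\mathcal E_\theta(T,b,J)=\{(x,\mu)\in K\times J:\ T/b\le\|x\|\le bT,\ \|H(\theta,\mu)x\|\le b\}.$$

**Lemma III.6.** *Let $\theta_0\in\mathcal X_+$, and suppose that $\ker H(\theta_0,1)$ is spanned by a unit vector $x_0\in K$. There are a neighborhood $\mathcal U$ of $\theta_0$ and an interval $J_0$ around $1$ such that, uniformly for $\theta\in\mathcal U$:*

*(a) $\alpha(\theta)\lesssim\|H(\theta,\mu)x\|^2$ for all $\mu\in J_0$ and all unit vectors $x\in K$;*

*(b) for fixed $b$ and large $T$, the set $\mathcal E_\theta(T,b,J_0)$ has measure $O(1)$ in $K\times\mathbb R$.*

*Proof.* (a) By (1), $\mathrm i$ is an eigenvalue of $A(\theta_0)$ of geometric multiplicity one. Since trajectories are bounded, it is algebraically simple. Near $\theta_0$ it continues to a simple eigenvalue $\lambda(\theta)$ with spectral projection $\Pi$. For $\omega=\sqrt\mu$ near $1$, the operator $A-\mathrm i\omega$ has a uniformly bounded inverse on $\ker\Pi$.

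Put $h=\|Hx\|$ and $z=(Mx,\mathbb B^Tx/(\mathrm i\omega))$. Then

$$(A-\mathrm i\omega)z=(\mathrm iHx/\omega,\,0),$$

so $\|z-\Pi z\|\lesssim h$. For small $h$, $\Pi z$ is therefore an eigenvector with velocity part $y=x+O(h)$. Since $Rx=0$, (1) gives $\alpha\le-\operatorname{Re}\lambda\lesssim h^2$. If $h$ is bounded away from zero, the claim holds because $\alpha$ is bounded.

(b) Shrink the neighborhoods so that $\|Hu\|\gtrsim\|u\|$ for $u\perp x_0$, while $\|Hx_0\|$ is as small as we wish. For large $T$, each $(x,\mu)\in\mathcal E_\theta$ then has $x/\|x\|$ close to $\pm x_0$. Two such points satisfy $|x^TMx'|\gtrsim T^2$ and

$$(\mu'-\mu)x^TMx'=(x')^TH(\theta,\mu)x-x^TH(\theta,\mu')x'=O(T).$$

Thus $\mu$ is confined to an interval of length $O(1/T)$. Write $x=sx_0+u$ with $u\perp x_0$. We have $|s|\le bT$, and for fixed $s$ and $\mu$ the possible vectors $u$ form a set of diameter $O(1)$. ∎

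## IV. Probability of slow convergence

### A. Upper bound

**Proposition IV.1.** *Let $\Theta\subset\mathcal X_+$ and $J\subset(0,\infty)$ be compact. Let $\Theta_\delta$ be the set of $\theta\in\Theta$ such that $\|H(\theta,\mu)x\|\le\delta$ for some $\mu\in J$ and some unit vector $x\in K$. For small $\delta$, this set is empty if $c=\infty$, and otherwise*

$$\operatorname{vol}\Theta_\delta\lesssim\delta^c(\log(1/\delta))^{k-1}.$$

*Proof.* Put $T=1/\delta$. Choose a compact interval $J'\subset(0,\infty)$ containing $J$ in its interior, and abbreviate $\mathcal E_\theta=\mathcal E_\theta(T,b,J')$.

For $x\in K$, let $a_i=\max\{1,\|x_i\|\}$, and let $\bar a_i$ be the maximum of $a_l$ over $i$ and its neighbors. For a nonempty proper subset $F\subset V$, define its *gap*

$$g_F(x)=\max\Big\{0,\ \min_{i\in F}\log a_i-\max_{i\notin F}\log a_i\Big\}.$$

This is the length of the set of $t\ge0$ for which $F=\{i:\log a_i>t\}$. In particular, the sets with positive gap are nested. Since $a_i=1$ at a damped node,

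$$\log a_i=\sum_{F\ni i}g_F,\qquad \log\bar a_i=\sum_{F:\,i\in\bar F}g_F,\qquad \log\max_i a_i=\sum_Fg_F .$$

Together with (3), this gives

$$\prod_i a_i^{d_i}\,\bar a_i^{-r}=\exp\Big(-\sum_Fc(F)g_F\Big). \tag{4}$$

*Step 1: only balanced sets have large gaps.* Fix $b$, and let $(x,\mu)\in\mathcal E_\theta$ with $\theta\in\Theta$. Suppose that $F$ is not balanced and $g_F>0$. Color $F$ by $x_i/\|x_i\|$. Some $v\in\partial F$ sees only one color $\sigma$. Multiplying row $v$ of (2) by $\sigma^T$ gives

$$\min_{i\in F}a_i\lesssim\sum_{i\in F,\,i\sim v}\|x_i\|\,\sigma^TW_{vi}\sigma\lesssim\max_{i\notin F}a_i.$$

Hence $g_F=O(1)$. If $c=\infty$, all gaps are bounded, so $\mathcal E_\theta$ is empty for large $T$. This proves the first claim.

From now on, let $c<\infty$. Define $\gamma(x)$ to be the $(k+1)$-th largest gap among the critical sets, or zero if there are at most $k$ critical sets. If each $a_i$ changes by a bounded factor, then $\gamma$ changes by $O(1)$.

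*Step 2: each parameter in $\Theta_\delta$ has many approximate modes.* We claim that, for a suitable constant $b$,

$$\int_{\mathcal E_\theta}e^{-\gamma(x)}\,dx\,d\mu\gtrsim1\qquad(\theta\in\Theta_\delta). \tag{5}$$

Choose $\mu^0\in J$ and $x^0\in K$ with $\max_i\|x_i^0\|=\|x^0_{i_0}\|=T$ and $\|Hx^0\|\le\sqrt n$, where $H=H(\theta,\mu^0)$.

If $\gamma(x^0)=0$, consider the pairs $(sx^0+u,\mu)$ with $1\le s\le2$, $|\mu-\mu^0|\le1/T$, and $u\in K$ orthogonal to $x^0$ with $\|u\|\le1$. They lie in $\mathcal E_\theta$ for suitable $b$, have measure $\gtrsim1$, and have $\gamma=O(1)$. This gives (5).

Otherwise put $\rho=e^{-\gamma(x^0)}<1$. There is a chain $F_1\subsetneq\dots\subsetneq F_{k+1}$ of critical sets whose gaps at $x^0$ are at least $\gamma(x^0)$. By the definition of $k$, it is not tied. For an island $C\subseteq S_j$, let $x^C$ be $x^0$ restricted to $C$ and extended by zero. With $\tau_j=\max_{i\notin F_j}a_i(x^0)$, we have

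$$1\le\tau_j\le\rho\|x^C\|. \tag{6}$$

Since $\partial C$ is disjoint from $F_j$, the rows of $Hx^C$ in $C$ differ from those of $Hx^0$ by $O(\tau_j)$. They are therefore $O(\tau_j)$. The rows outside $\bar C$ vanish. Put $P_{vC}=(Hx^C)_v$ for $v\in\partial C$, and $P_{vC}=0$ otherwise.

For $v\in\partial F_1$, the sum of $P_{vC}$ over the primary islands equals $(Hx^0)_v+O(\tau_1)=O(\tau_1)$. Subtract this sum from one block $P_{vC}$ with $C$ primary and $v\in\partial C$. The modified matrix satisfies the hypotheses of Lemma III.3, and by (6) its columns obey

$$\|Hx^C-Pe_C\|\lesssim\rho\|x^C\|.$$

Since $\dim\ker P\ge2$, there is a nonzero $\zeta\in\ker P$ that vanishes on the primary island containing $i_0$. Normalize it so that $w=\sum_C\zeta_Cx^C\in K$ is a unit vector. Then $|\zeta_C|\|x^C\|\le1$, and (6) gives $|\zeta_C|\le\rho$. Consequently,

$$\|Hw\|\lesssim\rho,\qquad w_{i_0}=0,\qquad\|w_i\|\le\rho\|x_i^0\|\quad\text{for all }i.$$

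Now consider the pairs $(sx^0+tw+u,\mu)$ with $s,\mu$ as before, $|t|\le1/(2\rho)$, and $u\in K$ orthogonal to $x^0$ and $w$ with $\|u\|\le1$. They lie in $\mathcal E_\theta$ for suitable $b$. The distance from $x^0$ to $\mathbb Rw$ is at least $T$, so they have measure $\gtrsim1/\rho$. Each $a_i$ stays within a bounded factor of $a_i(x^0)$, so $e^{-\gamma}\gtrsim\rho$ on this set. This proves (5).

*Step 3: each approximate mode belongs to few parameters.* For fixed $x\in K$ and $\mu\in J'$, we claim that

$$\operatorname{vol}\{\theta\in\Theta:\|H(\theta,\mu)x\|\le b\}\lesssim\prod_i\bar a_i^{-r}. \tag{7}$$

Enclose $\Theta$ in a product of balls, one for each matrix. List the nodes with $\bar a_i>1$ in nonincreasing order of $\|x_i\|$. If $\|x_i\|\ge\bar a_i/2$, assign the variable $M_i$ to node $i$. Otherwise assign $W_{il}$, where $l$ is a neighbor with $\|x_l\|=\bar a_i$.

The matrix $X$ assigned to $i$ enters row $i$ of (2) as $Xu$ with $\|u\|\gtrsim\bar a_i$, and it enters no later row. The map $X\mapsto Xu/\|u\|$ from symmetric matrices to $\mathbb R^r$ is surjective, uniformly in $u$ by orthogonal invariance. With the other variables fixed, row $i$ thus confines $X$ to a subset of its ball of volume $O(\bar a_i^{-r})$. Integrating over the assigned variables in the listed order proves (7).

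*Step 4: summation over scales.* By (5), (7) and Fubini's theorem,

$$\operatorname{vol}\Theta_\delta\lesssim\int e^{-\gamma(x)}\prod_i\bar a_i^{-r}\,dx.$$

By Step 1, the integral may be restricted to those $x\in K$ with $\|x\|\asymp T$ for which all unbalanced sets have bounded gaps.

Partition this domain according to the integers $\nu_i=\lfloor\log a_i\rfloor$. A cell has volume $O(\prod_ie^{d_i\nu_i})$. Let $\hat g_F$ be the gaps computed with $\nu_i$ in place of $\log a_i$. These nonnegative integers determine the cell, differ from $g_F$ by at most one, and sum to $\log T+O(1)$.

Every noncritical set has either a bounded gap or a cost of at least $c+1$. By (4), a cell therefore contributes at most a constant times

$$T^{-c}\exp\Big(-\hat\gamma-\sum_{F\text{ not critical}}\hat g_F\Big), \tag{8}$$

where $\hat\gamma$ is defined like $\gamma$ from the integer gaps.

There are finitely many choices for the $k$ critical sets with the largest gaps. Fix one. Once all other gaps are given, these $k$ gaps have a sum prescribed up to $O(1)$, which leaves $O((\log T)^{k-1})$ possibilities. The exponential in (8) is summable over all other gaps, because $\hat\gamma$ is the maximum of the remaining critical ones. The total is $O(T^{-c}(\log T)^{k-1})$. ∎

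### B. Lower bound

We now build modes whose amplitude drops from each shell to the next. Only the product of the drops will be prescribed, and this freedom produces the logarithms.

Fix a tied chain of length $\ell$, and let $V_*=\bigcup_{j\le\ell}(S_j\cap Y_j)$. This is the set of nodes of $F_\ell$ with no neighbor in an earlier shell. It contains all islands. Color each $S_j$, $j\le\ell$, by restricting a balanced coloring of $F_j$. For $i\in F_\ell$, put

$$\beta_i=1+\operatorname{dist}(i,V\setminus V_*),\qquad\xi_i=\beta_i\sigma_i.$$

Let $\xi^j$ and $\xi^C$ be the restrictions of $\xi$ to $S_j$ and to an island $C$, extended by zero. Define a linear map $\Phi:\mathcal X\to(\mathbb R^r)^{\bar F_\ell}$ by $\Phi(\theta)_i=(H(\theta,1)\xi^j)_i$ for $i\in Y_j$. Explicitly,

$$\Phi(\theta)_v=-\sum_{i\in S_j,\,i\sim v}W_{vi}\xi_i\qquad(v\in Y_j\setminus S_j), \tag{9}$$

$$\Phi(\theta)_i=\sum_{l\sim i}W_{il}(\xi_i-\xi^j_l)-M_i\xi_i\qquad(i\in Y_j\cap S_j). \tag{10}$$

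**Lemma IV.2.** *The map $\Phi$ is surjective. Moreover, there is $\theta_0\in\mathcal X_+\cap\ker\Phi$ with $\ker H(\theta_0,1)=\mathbb R\xi^1$.*

*Proof.* Every edge in (9) joins different shells, and $v$ is its end in the later shell. Different rows (9) therefore involve different edges, and their values can be prescribed independently. The values of (10) can then be prescribed by choosing the $M_i$. This proves surjectivity.

*Step 1: a positive definite element of $\ker\Phi$.* Each $v\in Y_j\setminus S_j$ sees two colors in $S_j$, since all its neighbors in $F_j$ lie there. Use Lemma III.1(b) to make (9) vanish with positive definite weights. Give all other edges between different shells the weight $I_r$.

For each $i\in V_*$, choose as its parent a neighbor closer to $V\setminus V_*$. Give an edge inside a shell the weight $\eta^{\beta_i}I_r$ if it joins $i$ to its parent, and $\eta^{n+1}I_r$ otherwise.

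Take the inner product of $\xi_i$ with the sum in (10). Edges leaving the shell contribute positive constants. A parent edge inside the shell contributes at least $\eta^{\beta_i}$, since the parent's vector has norm $\beta_i-1$. All other edges contribute $O(\eta^{\beta_i+1})$. The inner product is thus positive for small $\eta>0$, and Lemma III.1(a) gives $M_i\succ0$ for which (10) vanishes. Set the remaining masses equal to $I_r$.

*Step 2: an element of $\ker\Phi$ with nullity at most one.* Positivity is not required in this step. We may therefore specify $H=H(\theta,1)$ directly, by choosing arbitrary symmetric blocks on the nodes and edges.

For adjacent $i,l$ in a common shell $S_j$ with $j\le\ell$, put $H_{il}=-Q_{il}$, where $Q_{il}=Q_{li}$ is a symmetric orthogonal matrix exchanging $\sigma_i$ and $\sigma_l$. For $i\in V_*\cap S_j$, put

$$H_{ii}=I_r-\sigma_i\sigma_i^T+\sum_{l\in S_j,\,l\sim i}\frac{\beta_l}{\beta_i}I_r.$$

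Then $(H\xi^j)_i=0$. Let $H_*$ be the principal submatrix on $V_*$. No edge inside $V_*$ joins different shells, so for $u$ supported on $V_*$,

$$u^TH_*u=\sum_{i\in V_*}\|(I_r-\sigma_i\sigma_i^T)u_i\|^2+\sum_{il}\beta_i\beta_l\Big\|\frac{u_i}{\beta_i}-Q_{il}\frac{u_l}{\beta_l}\Big\|^2.$$

The last sum runs over the edges inside $S_1,\dots,S_\ell$. The form vanishes exactly when $u$ is a multiple of $\xi$ on each component of each of these shells. The components contained in $V_*$ are precisely the islands. Hence the $N$ vectors $\xi^C$ form a basis of $\ker H_*$.

Take $N-1$ links that tie the chain. To the selected links $\chi$ at a node $v$, assign distinct standard basis vectors $f_\chi\in\mathbb R^r$, and call these coordinates of $v$ *used*. For each island $C$ and each $v\in\partial C$, choose the blocks on the edges between $v$ and $C$ so that

$$(H\xi^C)_v=\sum_{\chi\text{ selected at }v}\chi_Cf_\chi. \tag{11}$$

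Here $v$ lies in a later shell than $C$, so $v\notin V_*$.

The primary entries of each link sum to zero, so (9) vanishes for $j=1$. For $j\ge2$, Lemma III.4(b) supplies an edge in (9) whose block has not yet been chosen. Use it to make (9) vanish, setting all other unspecified off-diagonal blocks to zero.

Finally, for $v\notin V_*$, let $H_{vv}$ be diagonal, with entry $0$ in the used coordinates and a common entry $s$ in the others. These blocks do not enter the equations $(H\xi^j)_i=0$, $i\in Y_j$. We have thus obtained an element of $\ker\Phi$ for each $s$.

The principal submatrix on $V_*$ and the used coordinates has the form

$$\begin{pmatrix}H_*&Z^T\\ Z&*\end{pmatrix}.$$

By (11) and the independence of the links, $Z$ maps $\ker H_*$ onto $\mathbb R^{N-1}$. If $(u,w)$ is a null vector, the first block row gives $w\perp Z\ker H_*$, so $w=0$. Hence $u\in\ker H_*\cap\ker Z$, which has dimension one.

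A symmetric matrix of nullity one becomes nonsingular when a suitable row and the corresponding column are deleted. Delete the same row and column from $H$. The resulting determinant is a polynomial in $s$ with nonzero leading coefficient, so it is nonzero for some $s$.

*Step 3: conclusion.* By Step 2, some minor of $H(\theta,1)$ of order $rn-1$ is a nonzero polynomial on $\ker\Phi$. By Step 1, $\mathcal X_+\cap\ker\Phi$ is a nonempty open subset of $\ker\Phi$. It therefore contains a point $\theta_0$ at which this minor is nonzero. Since $Y_1=\bar F_1$, we also have $H(\theta_0,1)\xi^1=0$. ∎

**Proposition IV.3.** *Let $\theta_0$ be given by Lemma IV.2 for a tied chain of length $k$. For every neighborhood $\mathcal U\subset\mathcal X_+$ of $\theta_0$ and small $\varepsilon$,*

$$\operatorname{vol}\{\theta\in\mathcal U:\alpha(\theta)\le\varepsilon\}\gtrsim\varepsilon^{c/2}(\log(1/\varepsilon))^{k-1}.$$

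*Proof.* Shrink $\mathcal U$ so that it is bounded and Lemma III.6 applies. Fix a small $\eta\in(0,1/4)$ with $[1-\eta,1+\eta]\subset J_0$. Consider sequences $t_1,\dots,t_{k+1}$ with

$$t_1=T,\qquad t_{k+1}=1,\qquad t_{j+1}\le\eta t_j,$$

in which $t_2,\dots,t_k$ are integer powers of $1/\eta$. For large $T$, their number is of order $(\log T)^{k-1}$.

To each sequence, associate the box of all $(x,\mu)\in K\times\mathbb R$ such that

$$\|x_i-t_j\xi_i\|\le\eta t_j\ \ (i\in S_j,\ j\le k),\qquad\|x_i\|\le1\ \ (i\notin F_k),\qquad|\mu-1|\le\eta.$$

These boxes are disjoint. Each has measure of order $\prod_{j\le k}\prod_{i\in S_j}t_j^{d_i}$.

Fix $(x,\mu)$ in a box, and define the linear map $\Psi$ by

$$\Psi(\theta)_i=t_j^{-1}(H(\theta,\mu)x)_i\qquad(i\in Y_j).$$

For $i\in Y_j$, neither $i$ nor any of its neighbors lies in $F_{j-1}$. On these nodes, $x/t_j=\xi^j+O(\eta)$. Thus $\|\Psi-\Phi\|=O(\eta)$, uniformly over all boxes.

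Let $\mathcal X'$ be a complement of $\ker\Phi$. For small $\eta$, the restriction $\Psi|_{\mathcal X'}$ and its inverse are uniformly bounded. Take $\theta'\in\ker\Phi$ in a small fixed ball around $\theta_0$, and take $w$ with $\|w_i\|\le1/t_j$ for $i\in Y_j$. Both $w$ and $\Psi\theta'$ are $O(\eta)$. If $\eta$ is small enough, the point

$$\theta=\theta'+(\Psi|_{\mathcal X'})^{-1}(w-\Psi\theta')$$

lies in $\mathcal U$ and satisfies $\Psi\theta=w$. The Jacobian of $(\theta',w)\mapsto\theta$ is of order one, so these points fill a volume $\gtrsim\prod_jt_j^{-r|Y_j|}$.

For such $\theta$, the rows of $Hx$ in $\bar F_k$ have norm at most one. The other rows are $O(1)$, as they involve only nodes outside $F_k$. Hence $(x,\mu)\in\mathcal E_\theta(T,b,J_0)$ for a fixed $b$.

By (3), $r|Y_j|-\sum_{i\in S_j}d_i=c(F_j)-c(F_{j-1})$. This equals $c$ for $j=1$ and zero for $j\ge2$. Summing over the boxes, we obtain

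$$\int_{\mathcal U}\operatorname{vol}\mathcal E_\theta(T,b,J_0)\,d\theta\gtrsim T^{-c}(\log T)^{k-1}.$$

By Lemma III.6, the integrand is bounded, and it vanishes unless $\alpha(\theta)\lesssim T^{-2}$. Take $T$ to be a sufficiently large constant multiple of $\varepsilon^{-1/2}$. ∎

### C. Main result and consequences

**Theorem IV.4.** *Let Assumptions 1 and 2 hold.*

*(i) If $c=\infty$, then $\alpha$ is bounded away from zero on every compact subset of $\mathcal X_+$.*

*(ii) If $c<\infty$, then $\Pr(\alpha\le\varepsilon)\lesssim\varepsilon^{c/2}(\log(1/\varepsilon))^{k-1}$ as $\varepsilon\to0$.*

*(iii) If $c<\infty$, there is $\theta_0\in\mathcal X_+$, depending only on the graph and the spaces $\ker R_i$, such that*

$$\Pr(\alpha\le\varepsilon)\asymp\varepsilon^{c/2}(\log(1/\varepsilon))^{k-1}\qquad(\varepsilon\to0)$$

*whenever the density is bounded below by a positive constant near $\theta_0$.*

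*Proof.* Parts (i) and (ii) follow from Lemma III.5 and Proposition IV.1, with $\delta$ a constant multiple of $\sqrt\varepsilon$. Proposition IV.3 gives the lower bound in (iii). ∎

Call the density *wide* if it satisfies the condition in (iii); for $c=\infty$ no condition is imposed. For example, the density is wide if all matrices are independent and uniform on $\{X:\Lambda^{-1}I_r\preceq X\preceq\Lambda I_r\}$ with $\Lambda$ sufficiently large. Some condition of this kind is needed, since a density concentrated near an asymptotically stable network gives no small decay rates.

**Examples.** In each example, the nodes that are not damped are undamped.

1. *Complete graph*, with $r=1$, $n_d$ damped nodes and at least two undamped nodes. The only critical set consists of all undamped nodes. Thus $(c,k)=(n_d,1)$, which is the Porter–Thomas exponent.

2. *Path*, with $r=1$ and $n_d$ pairwise nonadjacent damped nodes, none at an end. The complement of a balanced set consists of nonadjacent interior nodes and contains the damped ones. Again $(c,k)=(n_d,1)$, although the graph has connectivity one.

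3. *Comb*, with $r=1$. Take a path $v_1,\dots,v_s$, attach a leaf $u_j$ to each $v_j$, and attach a further leaf $u_0$ to $v_1$. Damp only $v_s$. The critical sets are $F_j=\{u_0,\dots,u_j,v_1,\dots,v_{j-1}\}$ for $1\le j\le s$. The islands are the leaves, and one link at each $v_j$ ties the chain. Thus $(c,k)=(1,s)$, so every power of the logarithm occurs, even for trees with one damper.

4. *Star*, with a damped center, $s\ge2$ leaves and any $r$. Every set of at least two leaves is critical, so there are chains of length $s-1$. The center carries at most $r$ links, which gives $(c,k)=(r,\min\{r,s-1\})$. The restriction to tied chains therefore cannot be dropped.

**Corollary IV.5.** *Under Assumption 1, if $c<\infty$, the set of $\theta\in\mathcal X_+$ for which consensus fails is semialgebraic of codimension exactly $c$.*

*Proof.* The set is semialgebraic by the eigenvector criterion of [1]. A compact smooth piece of it of codimension $c'$ has a $\delta$-neighborhood of volume $\gtrsim\delta^{c'}$. This neighborhood lies in $\Theta_{O(\delta)}$ for suitable $\Theta$ and $J$, so Proposition IV.1 gives $c'\ge c$.

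Conversely, apply Lemma IV.2 to a tied chain $(F)$ of length one. Consider the triples $(\theta,x,\mu)$ with $x\in K$ supported on $F$ and $H(\theta,\mu)x=0$. Since $\Phi$ is surjective, near $(\theta_0,\xi^1,1)$ they form a manifold of dimension

$$\dim\mathcal X+\sum_{i\in F}d_i+1-r|\bar F|=\dim\mathcal X+1-c.$$

The mode is simple there, so the fibers over $\theta$ have dimension at most one. The projection to $\mathcal X$ therefore has codimension at most $c$. ∎

The settling time can also be measured by the worst-case integrated energy

$$\mathcal J(\theta)=\sup_{U(0)=1}\int_0^\infty U(t)\,dt.$$

**Corollary IV.6.** *Let Assumptions 1 and 2 hold, and let $s>0$. The moments $\mathbb E\,\alpha^{-s}$ and $\mathbb E\,\mathcal J^s$ are finite if $s<c/2$. For a wide density, both are infinite if $s\ge c/2$.*

*Proof.* The claims about $\alpha$ follow by integrating the estimates of Theorem IV.4. It remains to show that $\mathcal J\asymp1/\alpha$. The real or imaginary part of a slowest eigenvector gives $\mathcal J\ge1/(2\alpha)$.

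For the reverse bound, let $\alpha>0$. We use a triangularization argument in the manner of Davies and Simon [10]. Put $A$ in upper triangular form in a basis that is orthonormal for the energy. Let $-\alpha_i$ be the real parts of the diagonal entries. Since $A+A^*\preceq0$, we have $|A_{ij}|\le2\sqrt{\alpha_i\alpha_j}$ for $i<j$.

For a trajectory $z$ with unit initial state, variation of constants shows that the numbers $h_i=\sqrt{\alpha_i}\,\|z_i\|_{L^2(0,\infty)}$ satisfy $h_i\le1+2\sum_{j>i}h_j$. They are thus bounded in terms of $\dim\Omega$, and $\int_0^\infty\|z\|^2dt=\sum_ih_i^2/\alpha_i\lesssim1/\alpha$. ∎

For $r=1$, deciding whether $c<\infty$ is NP-complete [2]. Finiteness of the mean is nevertheless easy to decide. For $S\subseteq V$, let $F_S$ be the union of the components of $\mathcal G-S$ that contain no damped node. Call a nonempty set $S$ a *trap* if each of its nodes has at least two neighbors in $F_S$.

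**Corollary IV.7.** *Let Assumptions 1 and 2 hold. If $r\ge3$, the mean settling time is finite. If $r\le2$, the density is wide, and no node is partially undamped, then the mean settling time is finite if and only if*

- *there is no trap of size one, when $r=2$;*
- *there is no trap of size one or two, when $r=1$.*

*These conditions can be checked in polynomial time.*

*Proof.* By Corollary IV.6, the mean is finite if $c\ge3$, and for a wide density only then. The first claim follows from $c\ge r$.

Without partially undamped nodes, a balanced set $F$ has cost $r|\partial F|$. Its boundary is a trap, because $F\subseteq F_{\partial F}$. Conversely, let $S$ be a trap with $|S|\le2$, so that $\partial F_S=S$. For each node of $S$, choose a pair of its neighbors in $F_S$. At most two pairs form a bipartite graph, so we can color $F_S$ with different colors on each pair. Hence $F_S$ is balanced, with cost $r|S|$. ∎

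In particular, for $r=1$, any three dampers on a 3-connected graph give a finite mean settling time. With one or two dampers on any connected graph, Lemma III.2 gives $c\le2$ or $c=\infty$. For a wide density, the mean is then infinite unless consensus holds for all parameter values.

## V. Conclusion

For a fixed network whose masses and springs have a bounded, compactly supported and wide density, we determined the probability of slow consensus up to constant factors (Theorem IV.4). The least cost of a balanced set fixes the power of $\varepsilon$, and the longest tied chain fixes the power of the logarithm. The same cost is the codimension of the oscillating parameter values (Corollary IV.5), and it decides which moments of the settling time exist (Corollary IV.6). This leads to a criterion for damper placement that is weaker than parameter-independent stability and easier to check (Corollary IV.7). The constants in our estimates depend on the graph, and their growth with the size of the network is not addressed here.
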